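# Convex Skorohod representations and nuclear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nondecreasing functions of a uniform random variable form a convex set, which contains every distribution and on which convergence in distribution implies almost sure convergence. We prove that a separable Fréchet space carries a set of random variables with these three properties if and only if it is nuclear and has a continuous norm. In particular, no infinite-dimensional Banach space carries one. In Euclidean $\mathbb R^d$ the obstruction is quantitative: for fixed $1\le r<\infty$, the least constant that such a set can have in the weak type $(r,r)$ maximal inequality is asymptotic to $\sqrt{d/(r\log d)}$ as $d\to\infty$.

*Keywords:* Monotone functions; Quantile function; Skorohod representation; Maximal inequality; Optimal transport; Nuclear space; Sperner's lemma

## 1. Introduction

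Quantile functions place all the distributions of the line on one probability space. Two features make this useful. An average of quantile functions is again a quantile function, and weak convergence of distributions becomes almost sure convergence of their quantile functions.

Cuesta-Albertos, Domínguez-Menchero and Matrán-Bea [6] rely on both. They approximate a function by elements of the convex cone of nondecreasing functions, and they prove consistency of the approximations through their Theorem A.1: if the $f_n$ are nondecreasing, then $f_n(X)$ converges in distribution if and only if it converges almost surely. We ask how far this theorem can be extended to vector-valued functions.

Two kinds of extension are known. Blackwell and Dubins [2] and Fernique [9] represent all the laws of a Polish space simultaneously, so that weak convergence becomes a.s. convergence, but with no convexity requirement. Convexity is retained by the gradients of convex functions, that is, by optimal transport maps [5, 13]. For these, a.s. convergence in $\mathbb R^d$ was obtained in [7, 11, 17]; see also [16]. Stability in Hilbert spaces is studied in [10, 17]. There Tuero [17] gave an example, with a Gaussian reference law, in which a.s. convergence fails, and suggested that the property is characteristic of finite dimension.

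Such an example leaves open whether another reference law, or another notion of monotonicity, would succeed. We therefore allow any probability space and any convex set of random variables which contains every finitely supported law. The definitions are in Section 2.

Section 3 contains the lower bounds. In an infinite-dimensional Banach space, every such set on which convergence in distribution implies convergence in probability contains a sequence which tends to zero in all $L_r$, $r<\infty$, and is a.s. unbounded (Theorem 3.2.1). In Euclidean space the same construction gives the exact asymptotics of the best maximal inequality (Theorem 3.3.2).

In Section 4 we find that the extension does exist in some infinite-dimensional spaces, such as $C^\infty[0,1]$ and the Schwartz space. Among separable Fréchet spaces it exists exactly in the nuclear ones with a continuous norm. If convergence in probability is enough, the exact condition is the continuous norm alone (Theorem 4.2.5). The Appendix proves the criterion for nuclearity that we need.

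**Remark.** All spaces are real and separable, and random variables (r.v.'s) which agree a.s. are identified. A r.v. is *simple* if it takes finitely many values. The Euclidean norm is written $|\cdot|$.

## 2. Skorohod classes and their maximal constants

Let $E$ be a Fréchet space, and let $\mathcal F$ be a set of $E$-valued r.v.'s on a probability space $(\Omega,\sigma,\mu)$. We call $\mathcal F$ a *Skorohod class* if:

(S1) every finitely supported probability on $E$ is the law of a member of $\mathcal F$;

(S2) every sequence in $\mathcal F$ which converges in distribution converges $\mu$-a.s.

We call it a *weak Skorohod class* if (S1) holds and (S2) holds with convergence in probability in place of a.s. convergence. Three elementary facts will be used repeatedly.

(i) A weak Skorohod class has at most one member $Q_\nu$ with a given law $\nu$, and $Q_{\nu_n}\to Q_\nu$ in probability when $\nu_n\to\nu$ weakly. Both facts follow by interlacing two sequences.

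(ii) If the class is also convex, then $tf\in\mathcal F$ for every simple $f\in\mathcal F$ and $t>0$. For $t\le1$ this holds because $0\in\mathcal F$. For $t>1$, let $g$ be the member with the law of $tf$. Then $g/t$ is a member with the law of $f$, so $g=tf$.

(iii) Suppose that every non-null event meets some event of a given family in a non-null set. Then countably many events of the family cover $\Omega$ a.s. To see this, take a countable union of maximal probability.

When $E$ is normed and $1\le r<\infty$, let $C_r(\mathcal F)\in[0,\infty]$ be the least $C$ such that

$$
\lambda^r\,\mu\Big\{\sup_n\|f_n\|>\lambda\Big\}\le C^r\sup_n\int\|f_n\|^r\,d\mu
$$

for all $\lambda>0$ and all sequences in $\mathcal F$. For instance, a nondecreasing function on $(0,1)$ satisfies $|f(t)|^r\min(t,1-t)\le\int_0^1|f|^r$. Hence the quantile functions form a convex Skorohod class with $C_r\le2^{1/r}$.

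## 3. Lower bounds for convex classes

We first construct members which are small in mean but large on part of a prescribed event. We then apply the construction to general norms and to the Euclidean norm.

### 3.1. The basic construction

Throughout this subsection, $\mathcal F$ is a convex weak Skorohod class in $E$, $q$ is a continuous seminorm, and $A$ is a non-null event.

**Lemma 3.1.1.** *Let $Y\subset E$ be finite and nonempty, and let $\delta>0$. There are a non-null event $A'\subset A$ and $Y$-valued members $f_y$, $y\in Y$, such that $f_y=y$ on $A'$ and $\mu\{f_y\ne f_{y'}\}\le\delta$ for all $y,y'\in Y$.*

**Proof.** By (i), the map $\nu\mapsto Q_\nu$ is uniformly continuous on the simplex of probabilities on $Y$, for the distance $\mu\{f\ne g\}$. Triangulate the simplex so finely that this distance is at most $\delta$ within each cell.

There are finitely many vertices $\nu$. Hence all the corresponding $Q_\nu$ are constant on some non-null $A'\subset A$. Label each vertex with this constant. Since $\mu(A')>0$, the label of $\nu$ belongs to the support of $\nu$. By Sperner's lemma, the vertices of some cell carry all the labels. The members attached to these vertices are the required $f_y$. □

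We now average these members over a random choice of $Y$. The symbol $\mathbb E$ refers to auxiliary variables, independent of $\omega\in\Omega$.

**Proposition 3.1.2.** *Let $Z_1,\dots,Z_N$ be i.i.d. with finite support $S\subset E$, and let $1\le r<\infty$. Put*

$$
R=\max_{z\in S}q(z),\qquad W=\sup_{\ell}\ \mathbb E\max_{j\le N}|\ell(Z_j)|,
$$

*where $\ell$ runs over the linear functionals with $|\ell|\le q$. There is a simple $F\in\mathcal F$, with values in the convex hull of $S$, which equals a point of $S$ on a non-null part of $A$ and satisfies*

$$
\Big(\int q(F)^r\,d\mu\Big)^{1/r}\le W+2RN^{-1/r}. \tag{1}
$$

**Proof.** Let $\delta=2^{-r}/N$. Apply Lemma 3.1.1 successively to all the nonempty $Y\subset S$, shrinking the event each time. This gives members $f_{Y,y}$ and one non-null $A'\subset A$ on which $f_{Y,y}=y$ for all $Y$ and $y\in Y$. For each $Y$, fix one of the $f_{Y,y}$ and call it $g_Y$.

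Now take $Y=\{Z_1,\dots,Z_N\}$ and define, for $z\in S$,

$$
F_z=\mathbb E\,[\,f_{Y,Z_1}\mid Z_1=z\,].
$$

This is a finite convex combination of members, so $F_z\in\mathcal F$. Moreover $F_z=z$ on $A'$.

Given $\omega$, let $(\pi_1,\dots,\pi_N)$ be the uniform probability vector on $\{j: Z_j=g_Y(\omega)\}$. Then $g_Y(\omega)=\sum_j\pi_jZ_j$. The set $Y$ does not depend on the order of the $Z_j$, so $\mathbb E\pi_1=1/N$. Write

$$
F_{Z_1}=\mathbb E[f_{Y,Z_1}-g_Y\mid Z_1]+Z_1\,\mathbb E[\pi_1\mid Z_1]+\mathbb E\Big[\sum_{j\ge2}\pi_jZ_j\Bigm| Z_1\Big].
$$

We apply $q$ to each term and take the $L_r$-norm in $(\omega,Z_1)$. By Jensen's inequality, the first term contributes at most $2R\delta^{1/r}=RN^{-1/r}$. Since $0\le\pi_1\le1$, the second contributes at most $R(\mathbb E\pi_1)^{1/r}=RN^{-1/r}$.

For $|\ell|\le q$, the value of $\ell$ at the third term is at most $\mathbb E\max_{j\ge2}|\ell(Z_j)|\le W$, because $Z_2,\dots,Z_N$ are independent of $Z_1$. By the Hahn–Banach theorem, this term contributes at most $W$.

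Thus (1) holds for $F=F_z$ for at least one $z\in S$. □

For $v_1,\dots,v_n\in E$ we write

$$
w_q(v_1,\dots,v_n)=\sup_{|a|\le1}q\Big(\sum_i a_iv_i\Big)=\sup_{|\ell|\le q}\Big(\sum_i\ell(v_i)^2\Big)^{1/2}.
$$

**Corollary 3.1.3.** *Let $w=w_q(v_1,\dots,v_n)$. There is a simple $F\in\mathcal F$ which equals one of the $\pm v_i$ on a non-null part of $A$ and satisfies*

$$
q(F)\le w,\qquad \int q(F)\,d\mu\le4n^{-1/3}w.
$$

**Proof.** Let $Z_1$ be a uniformly chosen $v_i$ with a random sign. Then $R\le w$ and $\mathbb E\,\ell(Z_1)^2\le w^2/n$, so $W\le w\sqrt{N/n}$. Take $r=1$ and $N=\lceil n^{1/3}\rceil\le 2n^{1/3}$ in (1). □

### 3.2. The case of a Banach space

We use the Dvoretzky–Rogers lemma [8, Lemma 1.3]: a normed space of dimension at least $2n$ contains $v_1,\dots,v_n$ with $\|v_i\|\ge\frac12$ and $\|\sum a_iv_i\|\le|a|$ for all $a\in\mathbb R^n$.

**Theorem 3.2.1** (Failure of a.s. convergence). *Let $\mathcal F$ be a convex weak Skorohod class in a Banach space $E$.*

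(a) *If $\dim E\ge2n$, then $C_1(\mathcal F)\ge n^{1/3}/8$.*

(b) *If $\dim E=\infty$, there are simple $f_m\in\mathcal F$ such that $\int\|f_m\|^r\,d\mu\to0$ for every $1\le r<\infty$, while $\limsup_m\|f_m\|=\infty$ a.s.*

**Proof.** By Corollary 3.1.3 and (iii), there are countably many simple members $F$ with $\|F\|\le1$ and $\int\|F\|\,d\mu\le4n^{-1/3}$ whose events $\{\|F\|\ge\frac12\}$ cover $\Omega$ a.s. This proves (a).

For (b), given $k$, choose $n$ with $4n^{-1/3}\le e^{-k}$. Keep finitely many of these members, so that their events cover $\Omega$ up to probability $2^{-k}$. By (ii) the functions $kF$ are members, and $\int\|kF\|^r\,d\mu\le k^re^{-k}$. List these finite families one after another and apply the Borel–Cantelli lemma. □

Weakly convergent sequences are bounded. Hence the sequence in (b) diverges a.s. even in the weak topology of $E$.

### 3.3. The Euclidean case

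Here Proposition 3.1.2 is asymptotically exact. The matching upper bound rests on the next lemma, in which $G$ is a standard Gaussian vector in $\mathbb R^d$ and $\|\cdot\|_r$ is the $L_r$-norm.

**Lemma 3.3.1.** *Let $1\le r<\infty$ and $0<\varepsilon<1$, and put $K=(1+\varepsilon)^4\sqrt{d/(r\log d)}$. If $d\ge d_0(r,\varepsilon)$, then*

$$
|y|\le K\,\|\nabla\varphi(tG)\|_r
$$

*whenever $\varphi:\mathbb R^d\to\mathbb R$ is convex, $y$ is a subgradient of $\varphi$ at $x$, and $t>0$ satisfies $t\ge|x|$.*

**Proof.** By rescaling and adding a constant, it suffices to show that $|y|\le K$ when $t=1$, $\varphi(x)=0$, $\|\nabla\varphi(G)\|_r\le1$ and $y\neq0$. Convexity gives, a.s.,

$$
\langle G,y\rangle-|y|\le\varphi(G)\le(|G|+1)\,|\nabla\varphi(G)|. \tag{2}
$$

By Markov's inequality, $|\nabla\varphi(G)|\le1+\varepsilon$ with probability at least $\varepsilon/2$. Also $|G|/\sqrt d\to1$ in probability. So, for large $d$, we have $\varphi(G)\le(1+\varepsilon)^2\sqrt d$ with probability at least $\varepsilon/4$.

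The Gaussian Poincaré inequality in $L_r$ [15, Theorem 2.2] states that

$$
\|\varphi(G)-\mathbb E\varphi(G)\|_r\le c_r\|\nabla\varphi(G)\|_r
$$

for locally Lipschitz $\varphi$, with $c_r$ independent of $d$. Hence $\varphi(G)$ is within $\varepsilon\sqrt d/2$ of its mean, except with probability at most $cd^{-r/2}$, where $c=c(r,\varepsilon)$. For large $d$ it follows that $\mathbb E\varphi(G)\le((1+\varepsilon)^2+\varepsilon/2)\sqrt d$, and then that

$$
\Pr\{\varphi(G)>(1+\varepsilon)^3\sqrt d\}\le cd^{-r/2}.
$$

By the left side of (2), a standard normal variable exceeds $1+(1+\varepsilon)^3\sqrt d/|y|$ with probability at most $cd^{-r/2}$. The upper normal quantile of that order is asymptotic to $\sqrt{r\log d}$. This gives $|y|\le K$ for large $d$. □

**Theorem 3.3.2** (The best maximal inequality). *Let $1\le r<\infty$, and give $\mathbb R^d$ its Euclidean norm.*

(a) *Every convex weak Skorohod class in $\mathbb R^d$ satisfies*

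$$
C_r(\mathcal F)\ge\frac{\sqrt d}{\sqrt{r\log d}+4}.
$$

(b) *Let $X=U^{-d}G$, where $U$ is uniform on $(0,1)$ and independent of $G$. Then $\mathcal G_d=\{\nabla\varphi(X):\varphi:\mathbb R^d\to\mathbb R\text{ convex}\}$ is a convex Skorohod class and, for fixed $r$,*

$$
C_r(\mathcal G_d)=(1+o(1))\sqrt{\frac d{r\log d}}\qquad\text{as }d\to\infty.
$$

**Proof.** (a) In Proposition 3.1.2, let $Z_1$ be uniform on $\{-1,1\}^d$ and $N=\lceil d^{r/2}\rceil$. Then $R=\sqrt d$. Since $\mathbb Ee^{s\ell(Z_1)}\le e^{s^2/2}$, we have

$$
W\le\sqrt{2\log(2N)}\le\sqrt{r\log d}+2.
$$

By (1) and (iii), there is a sequence of members with $\|f_n\|_r\le\sqrt{r\log d}+4$ and $\sup_n|f_n|=\sqrt d$ a.s.

(b) The law of $X$ is equivalent to that of $G$. Hence $\mathcal G_d$ is a convex Skorohod class by Proposition 4.2.4, whose proof does not use this section.

Integrate the $r$th power of the bound in Lemma 3.3.1 over $t\ge|x|$, with respect to the law of $U^{-d}$. This yields

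$$
|y|^r\min(1,|x|^{-1/d})\le K^r\|\nabla\varphi(X)\|_r^r.
$$

So, if $f_n\in\mathcal G_d$ and $\|f_n\|_r\le1$, then a.s.

$$
\sup_n|f_n|^r\le K^r\max(1,|G|)^{1/d}/U.
$$

Conditioning on $G$ and using Jensen's inequality, we get

$$
\lambda^r\mu\Big\{\sup_n|f_n|>\lambda\Big\}\le K^r\,\mathbb E\max(1,|G|)^{1/d}\le K^r(1+d)^{1/(2d)}.
$$

The last factor tends to 1 and $\varepsilon$ is arbitrary. Together with (a), this proves (b). □

Spreading the reference law over widely separated radial scales is also the device by which Bogachev and Kolesnikov [4] obtain Gauss map transport from optimal transport.

## 4. Convex Skorohod classes in Fréchet spaces

Theorem 3.2.1 rules out norms. In a Fréchet space, however, the values of a member in one seminorm may be controlled by its mean in a stronger one. We now determine when this is possible.

### 4.1. Necessary conditions

**Proposition 4.1.1.** *If $E$ carries a convex weak Skorohod class, then $E$ has a continuous norm.*

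**Proof.** We may assume $E\neq\{0\}$. For $v\ne0$, write the member with law $\frac12(\delta_v+\delta_{-v})$ as $s(v)v$, where $s(v)$ is a random sign. By (i) and (ii), $s$ is continuous from $E\setminus\{0\}$ into $L_1(\mu)$, $s(-v)=-s(v)$, and $s(tv)=s(v)$ for $t>0$.

Fix $v\ne0$. There is a continuous seminorm $p$ such that $p(u)<1$ implies $v+u\ne0$ and $\|s(v+u)-s(v)\|_1\le\frac12$. Suppose that $p(u)=0$ for some $u\ne0$. Then $s(v/t\pm u)=s(v\pm tu)$ is within $\frac12$ of $s(v)$ for every $t>0$. Letting $t\to\infty$ gives $2=\|s(u)-s(-u)\|_1\le1$. This is impossible, so $p$ is a norm. □

**Proposition 4.1.2.** *If $E$ carries a convex Skorohod class, then $E$ is nuclear.*

**Proof.** Let $p_1\le p_2\le\cdots$ be seminorms generating the topology, and let $p$ be any continuous seminorm. Put

$$
\mathcal F_k=\Big\{f\in\mathcal F:\int kp_k(f)\,d\mu\le1\Big\}.
$$

We claim that there are $k$ and a non-null event $A$ such that every $f\in\mathcal F_k$ satisfies $p(f)\le1$ a.s. on $A$. Otherwise, by (iii), for each $k$ finitely many events $\{p(f)>1\}$ with $f\in\mathcal F_k$ cover $\Omega$ up to probability $2^{-k}$. Listing these members gives a sequence which tends to 0 in probability but a.s. does not tend to 0. This contradicts (S2).

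By (ii), every simple member therefore satisfies $p(f)\le\int kp_k(f)\,d\mu$ a.s. on $A$. Apply this to the member given by Corollary 3.1.3 for the seminorm $kp_k$. With $q=4kp_k$, we obtain

$$
\min_{i\le n}p(v_i)\le n^{-1/3}\,w_q(v_1,\dots,v_n)\qquad\text{for all }n\text{ and all }v_1,\dots,v_n\in E. \tag{3}
$$

By Proposition A in the Appendix, $E$ is nuclear. □

### 4.2. Construction of the classes

Let $E$ be nuclear with a continuous norm. Its bounded sets are relatively compact, and its topology is generated by Hilbertian norms $|\cdot|_1\le|\cdot|_2\le\cdots$ with Hilbert–Schmidt linking maps [14].

Let $H_k$ be the dual of $(E,|\cdot|_k)$, with norm $|\cdot|_{-k}$. These separable Hilbert spaces increase to the dual $E'$, and the inclusions $H_k\subset H_{k+1}$ are Hilbert–Schmidt contractions. Call a subset of $E'$ measurable if its trace on every $H_k$ is Borel. This makes $E'$ a standard Borel space.

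Let $\gamma_k$ be the law of $\sum_ig_ih_i$, where $(h_i)$ is an orthonormal basis of $H_k$ and the $g_i$ are independent standard normal variables. It is a centered Gaussian measure on $H_{k+1}$ with the following standard properties [3]:

- for $y\in E$, the variable $z\mapsto\langle z,y\rangle$ has law $N(0,|y|_k^2)$;
- every neighborhood of 0 in $H_{k+1}$ has positive measure;
- its translates by elements of $H_k$ are equivalent to it (the Cameron–Martin theorem).

We take $\Omega=E'$ and let $\mu$ be any probability equivalent to $\sum_k2^{-k}\gamma_k$. Each component of the mixture will control one of the norms.

For $\varphi:E'\to\mathbb R$, put

$$
\partial\varphi(x)=\{y\in E:\ \varphi(z)\ge\varphi(x)+\langle z-x,y\rangle\text{ for all }z\in E'\}.
$$

Let $\Phi$ be the set of $\varphi$ with $\varphi(0)=0$ and $\partial\varphi(x)\ne\emptyset$ for every $x$. On each $H_k$ such a function is finite, convex and lower semicontinuous, hence continuous. Let $\mathcal G$ be the set of measurable $f:E'\to E$ which have a *potential* $\varphi\in\Phi$, meaning that $f(x)\in\partial\varphi(x)$ for $\mu$-a.e. $x$. Clearly $\mathcal G$ is a convex cone.

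**Lemma 4.2.1.** *If $\varphi\in\Phi$, then $\partial\varphi(x)$ is a singleton for $\mu$-a.e. $x$.*

**Proof.** For $h\in H_1$, let $N_h$ be the measurable set of $x$ for which $t\mapsto\varphi(x+th)$ is not differentiable at 0. It meets each line parallel to $h$ in a countable set. By Fubini's theorem, $\gamma_k(N_h-th)=0$ for a.e. $t$. The Cameron–Martin theorem then gives $\gamma_k(N_h)=0$ for every $k$.

For $x\notin N_h$, the number $\langle h,y\rangle$ is the same for all $y\in\partial\varphi(x)$. Since $|\cdot|_1$ is a norm, a countable dense subset of $H_1$ separates the points of $E$. The result follows. □

The next lemma is an analogue of McCann's uniqueness theorem [13]. We avoid moment assumptions by a stationarity argument in the spirit of [1].

**Lemma 4.2.2.** *If $f,g\in\mathcal G$ have the same law and have potentials $\varphi,\psi$, then $f=g$ a.s. and $\varphi=\psi$.*

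**Proof.** By gluing along the common law, we obtain $X,X'$, each with law $\mu$, such that $f(X)=g(X')=:y$ a.s. Then

$$
\varphi(X')-\varphi(X)\ge\langle X'-X,y\rangle\ge\psi(X')-\psi(X). \tag{4}
$$

Thus $\eta=\varphi-\psi$ satisfies $\eta(X')\ge\eta(X)$. These two real r.v.'s have the same law, so they are equal a.s., and equality holds throughout (4). It follows that $y\in\partial\varphi(X')$. By Lemma 4.2.1, $g(X')=f(X')$ a.s.

Now fix $h\in H_k$. By the Fubini and Cameron–Martin theorems, for $\gamma_k$-a.e. $z$ the convex functions $t\mapsto\varphi(z+th)$ and $t\mapsto\psi(z+th)$ have a common subgradient at a.e. $t$. For such $z$ we have $\eta(z+h)=\eta(z)$. Letting $z\to0$ in $H_{k+1}$ along such points gives $\eta(h)=\eta(0)=0$. □

**Lemma 4.2.3.** *Let $f_n\in\mathcal G$ converge in distribution and have potentials $\varphi_n$. For all $k$ and $R$, the union of the sets $\partial\varphi_n(x)$, over all $n$ and all $x$ with $|x|_{-k}\le R$, is relatively compact in $E$.*

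**Proof.** It suffices to bound this union in $|\cdot|_m$ for each $m\ge k$. The variables $|f_n|_{m+1}$ are bounded in $\mu$-probability, and hence in $\gamma_m$-probability. Choose $b$ such that, for every $n$,

$$
\gamma_m\big\{z:(|z|_{-m-1}+R)\,|f_n(z)|_{m+1}>b\big\}<\Pr\{N(0,1)>R+1\}.
$$

Let $|x|_{-k}\le R$ and $0\ne y\in\partial\varphi_n(x)$. There is a point $z$ outside the displayed set with $f_n(z)\in\partial\varphi_n(z)$ and $\langle z,y\rangle>(R+1)|y|_m$. Monotonicity of the subdifferential gives

$$
|y|_m\le\langle z-x,y\rangle\le\langle z-x,f_n(z)\rangle\le b.\qquad\square
$$

**Proposition 4.2.4.** *The set $\mathcal G$ is a convex Skorohod class, and every Borel probability on $E$ is the law of one of its members.*

**Proof.** Let $f_n\in\mathcal G$ have potentials $\varphi_n$, and let their laws converge to $\nu$. By Lemma 4.2.3, the $\varphi_n$ are uniformly Lipschitz on each ball of each $H_k$. They vanish at 0. By a diagonal argument, every subsequence has a further subsequence which converges pointwise on $E'$ to some $\varphi$.

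Along such a subsequence, any points $y_n\in\partial\varphi_n(x)$ form a relatively compact set, and their limit points lie in $\partial\varphi(x)$. Hence $\varphi\in\Phi$. By Lemma 4.2.1, the $f_n$ converge a.s. along this subsequence to a member with potential $\varphi$ and law $\nu$.

By Lemma 4.2.2, $\varphi$ does not depend on the subsequence. So the whole sequence $\varphi_n$ converges pointwise, and the preceding paragraph applies to the whole sequence $f_n$. This proves (S2). It also shows that the set of laws of members is weakly closed.

It remains to represent a finitely supported $\nu$, since these laws are weakly dense. Let $L$ be the span of its support and $\rho:E'\to L'$ the restriction map. The image of $\mu$ under $\rho$ is equivalent to Lebesgue measure. By [13], an absolutely continuous law in finite dimension is carried to any given law by the gradient of a convex function. Let $\chi$ be such a function for the target $\nu$. Its domain is convex and has full Lebesgue measure, so $\chi$ is finite everywhere. Then $\chi\circ\rho-\chi(0)$ is the potential of a member with law $\nu$. □

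**Theorem 4.2.5** (Existence of convex Skorohod classes). *Let $E$ be a separable Fréchet space.*

(a) *$E$ carries a convex Skorohod class if and only if it is nuclear and has a continuous norm.*

(b) *$E$ carries a convex weak Skorohod class if and only if it has a continuous norm.*

*In each case, when a class exists, it can be chosen to represent every Borel probability on $E$.*

**Proof.** In view of Propositions 4.1.1, 4.1.2 and 4.2.4, only the construction in (b) remains.

Let $p$ be a continuous norm, and choose functionals $\ell_1,\ell_2,\dots$ with $|\ell_i|\le p$ which separate points. Then $Jy=(2^{-i}\ell_i(y))_i$ is a continuous linear injection into the space of rapidly decreasing sequences. That space is nuclear and has a continuous norm. Let $\mathcal G$ be its class from Proposition 4.2.4, and put $\mathcal F=\{f:Jf\in\mathcal G\}$.

The set $\mathcal F$ is convex. It represents every law, because $J(E)$ is Borel and $J^{-1}$ is measurable by the Lusin–Souslin theorem. If $f_n\in\mathcal F$ converge in distribution, then their laws are tight and $Jf_n$ converges a.s. For each compact $B\subset E$, the map $J^{-1}$ is uniformly continuous on $J(B)$. Hence $(f_n)$ is Cauchy in probability, and so converges in probability. □

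Thus Theorem A.1 of [6] has a convex analogue in $C^\infty[0,1]$ and in the Schwartz space. In infinite-dimensional Banach spaces it has none, but its consequence that tight sequences have a.s. convergent subsequences survives, by (b). In $\mathbb R^{\mathbb N}$ and $C^\infty(\mathbb R)$, which have no continuous norm, even the version with convergence in probability is impossible.

## Appendix

The following criterion is proved by the usual method for products of summing operators (compare [12]). We include it to keep Proposition 4.1.2 self-contained.

**Proposition A.** *Suppose that for every continuous seminorm $p$ on a Fréchet space $E$ there is a continuous seminorm $q$ satisfying (3). Then $E$ is nuclear.*

**Proof.** For a linear map $u$ from a Euclidean space into $E$, write $[u]_p=\sup_{|a|\le1}p(ua)$. Take a maximal orthonormal family of vectors $e$ with $p(ue)>n^{-1/3}[u]_q$. By (3), it has fewer than $n$ elements. Its orthogonal complement $V$ has codimension at most $n-1$, and maximality gives $[u|_V]_p\le n^{-1/3}[u]_q$.

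Apply this four times, along a chain of seminorms given by the hypothesis. We obtain a seminorm $q'$, depending only on $p$, with the following property. For every $u:\mathbb R^m\to E$ and every $n$, there is a subspace $V_n$ of codimension at most $4(n-1)$ such that

$$
[u|_{V_n}]_p\le n^{-4/3}[u]_{q'}.
$$

Since $\dim V_{\lceil j/4\rceil}\ge m-j+1$, we can choose orthonormal vectors $e_m,e_{m-1},\dots,e_1$, in this order, with $e_j\in V_{\lceil j/4\rceil}$. Then $\sum_jp(ue_j)\le c\,[u]_{q'}$, where $c=4\sum_nn^{-4/3}$.

Given $v_1,\dots,v_m\in E$, take $ua=\sum_ia_iv_i$. Then $v_i=\sum_je_j(i)\,ue_j$, where $e_j(i)$ is the $i$th coordinate of $e_j$. Minkowski's inequality gives

$$
\Big(\sum_ip(v_i)^2\Big)^{1/2}\le\sum_jp(ue_j)\le c\,w_{q'}(v_1,\dots,v_m).
$$

So the canonical map between the Banach spaces associated with $q'$ and $p$ is 2-summing. The composition of two 2-summing operators is nuclear [8, Theorem 5.31]. Repeating the argument with $q'$ in place of $p$ therefore shows that $E$ is nuclear. □
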